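# Regularized Competitive Equilibria Need Not Become Competitive: An Interest Rate Ceiling and Wealth Condensation in Heterogeneous Agent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization makes the equilibria of heterogeneous agent models learnable. We ask whether the competitive equilibrium is recovered when the regularization is removed. In an Aiyagari economy with $d$ assets, discount factor $\gamma$ and risk aversion above one, the answer can be no. With uncapped savings, every regularized equilibrium has a net interest rate below $1/d$ under quantal response, and below $(1-\gamma)/d$ under the soft Bellman equation, at every positive temperature. If the competitive rate is higher, the regularized rate converges to this ceiling instead. A vanishing fraction of households then owns a positive share of capital, and the Pareto exponent of wealth tends to one. When savings are capped at $\bar b$ and the temperature is $\zeta$, we find the sharp threshold for recovery in terms of $\zeta\log\bar b$. A wealth-dependent temperature restores consistency.

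## 1 Introduction

In the model of Aiyagari (1994), households save against uninsurable income risk, and the interest rate equates their savings with the capital demanded by firms. Xu, Min, Wang, Wang, Jordan and Yang (2023) extend the model to several assets and study it as a mean-field game in which the budget set depends on the state. They replace the best response by an entropy-regularized one, and give a reinforcement learning (RL) algorithm for the resulting quantal response mean-field equilibrium (QR-MFE).

An economist who runs such an algorithm usually wants the competitive equilibrium. This raises a question: *does the regularized equilibrium approach the competitive one as the temperature tends to zero?* In finite games, every limit of logit equilibria is a Nash equilibrium (McKelvey and Palfrey, 1995). Here too, the regularized policy converges to the optimal policy at every state.

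Prices nevertheless need not converge to competitive prices. When utility is bounded above, a rich enough household has almost nothing at stake, so the regularizer decides how much it saves. Most of the volume of a budget simplex lies near the face where everything is saved, so such a household saves a great deal. At low temperature, becoming this rich takes an exponentially unlikely run of mistakes. But prices depend on mean wealth, and the few households that get there can own much of it.

**Our contributions.**

- We prove that with uncapped savings, regularization at any temperature produces a Pareto tail of wealth and a ceiling on the interest rate. Both the exponent and the ceiling are explicit. They do not depend on the temperature, the risk aversion or the income process (Theorem 1).
- We determine the zero-temperature limit of capital supply as the cap on savings grows. It has a sharp phase transition, located by the least total regret with which a household can become rich (Theorem 2).
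- We characterize the limits of regularized equilibria. Each is competitive or lies on the phase boundary, where the missing capital is held by a vanishing fraction of households (Theorem 3).
- We show that scaling the temperature with wealth removes the failure (Proposition 5).

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $\Rightarrow$ for weak convergence. We let $x\wedge y=\min\{x,y\}$ and $\mathbb E[Y;F]=\mathbb E[Y\mathbf 1_F]$.

## 2 Preliminary

### 2.1 Heterogeneous agent model

**Firms.** The mean-field term is the gross return $R\in\mathcal Z=[1,R_{\max}]$, where $R_{\max}\ge1/\gamma$ and $\gamma\in(0,1)$. At return $R$, firms pay a wage $\omega=\omega(R)$ and demand capital $K^f(R)$.

**Households.** A household has a labor endowment $n$, which follows a Markov chain, and cash on hand $x$. It can hold $d\ge1$ assets, each with return $R$. It chooses a portfolio in
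$$\Gamma(x)=\Big\{\mathbf a\in\mathbb R_+^d:\ a:=\sum\nolimits_j\mathbf a_j\le x\wedge\bar b\Big\},$$
where $\bar b\le\infty$ caps total savings. It receives utility $u(x-a)$ and moves to $x'=Ra+\omega n'$. A continuation value $V$ defines
$$Q(x,n,a)=u(x-a)+\gamma\,\mathbb E[V(x',n')\mid n].$$

**Assumption 1.** The utility is $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>1$. The endowment takes finitely many positive values, at least two, and all its transition probabilities are positive. The functions $\omega$ and $K^f$ are positive and continuous on $\mathcal Z$.

This assumption is in force throughout. It covers Cobb–Douglas firms with positive depreciation.

**Competitive equilibrium.** Let $V_0$, $Q_0$ and $a^\star$ be the optimal value, Q-function and saving rule when $\bar b=\infty$. The optimally controlled state has a stationary law if and only if $\gamma R<1$ (Lemma C.1). We denote it by $\mu_R^0$, and its mean savings by $K_0(R)$. A *competitive equilibrium* is a solution of $K_0(R)=K^f(R)$.

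### 2.2 Regularized equilibrium

At temperature $\zeta>0$, the household draws its portfolio from the density proportional to $\exp(Q/\zeta)$ on $\Gamma(x)$. We treat two choices of $V$ together.

- **Quantal response.** $V$ is the optimal value under the cap $\bar b$. This is the rule in the QR-MFE of Xu et al. (2023), with the entropy regularizer.
- **Soft Bellman.** $V=\zeta\log\int_{\Gamma(x)}\exp(Q/\zeta)\,d\mathbf a$, as in maximum-entropy RL (Haarnoja et al., 2017). We take the unique solution for which $V-\frac{\zeta d}{1-\gamma}\log x$ is bounded (Lemma B.1).

The two rules enter our results only through the number $\kappa$ in Table 1. Under the second rule, wealth is also valued because it enlarges future budget sets.

*Table 1: The two regularized saving rules.*

| Rule | $\kappa$ | Ceiling $1/\kappa$ | Ceiling is below $1/\gamma-1$ |
|---|---|---|---|
| Quantal response | $d$ | $1/d$ | if $d>\gamma/(1-\gamma)$ |
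| Soft Bellman | $d/(1-\gamma)$ | $(1-\gamma)/d$ | always |

The regularized state has at most one stationary law $\mu$ (Lemma B.2). Let $K(R)$ be its mean savings, with $K(R)=\infty$ if there is no such law. We write $X$ for cash on hand under $\mu$.

**Definition 1.** A *regularized equilibrium* is a solution of $K(R)=K^f(R)$.

## 3 Theoretical Results

Put $R_c=1+1/\kappa$. For $R>1$, let $\alpha(R)\in(-\kappa,\infty)$ be the unique solution of
$$R=(1+\alpha/\kappa)^{1/\alpha},$$
where the right side is $e^{1/\kappa}$ at $\alpha=0$. Set $\alpha(1)=\infty$. Then $\alpha$ is continuous and decreasing, and $\alpha(R_c)=1$.

**Theorem 1 (Interest rate ceiling).** *Let $\bar b=\infty$ and $\zeta>0$. If $1<R<e^{1/\kappa}$, the stationary law exists and*
$$\lim_{x\to\infty}x^{\alpha(R)}\,\mu(X>x)\in(0,\infty).$$
*The map $K:\mathcal Z\to[0,\infty]$ is continuous, and $K(R)<\infty$ if and only if $R<R_c$. Hence every regularized equilibrium satisfies $R-1<1/\kappa$.*

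At $\zeta=0$ the stationary law has bounded support, so the tail is entirely due to regularization.

Computations use a finite cap, so we next let the cap grow as the temperature falls. Define the regret of a saving decision by
$$\Delta(x,n,a)=V_0(x,n)-Q_0(x,n,a).$$
A *path* is a sequence $(x_t,n_t,a_t)$ with $0\le a_t<x_t$ and $x_{t+1}=Ra_t+\omega n_{t+1}$. Its regret is the undiscounted sum of the $\Delta(x_t,n_t,a_t)$. For $\gamma R<1$, let $W_N(R)$ be the infimum of the regret over paths from the support of $\mu_R^0$ to $\{x\ge N\}$. Set
$$W(R)=\lim_{N\to\infty}W_N(R),\qquad 
\lambda_c(R)=\begin{cases}\dfrac{W(R)}{1-\alpha(R)},&R>R_c,\\[2mm] \infty,&R\le R_c.\end{cases}$$

In the next two theorems,
$$\zeta_k\to0,\qquad \zeta_k\log\bar b_k\to\lambda\in(0,\infty],$$
and $\bar b_k=\infty$ is allowed. We write $K_k$ and $\mu_k$ for the corresponding supply and stationary law.

**Theorem 2 (Phase transition).** *Let $R\in\mathcal Z$.*

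1. *Suppose that $\gamma R<1$, and that $R<R_c$ or $\lambda<\lambda_c(R)$. Then $K_k\to K_0$ uniformly near $R$.*
2. *Suppose that $\gamma R\ge1$ or $\lambda>\lambda_c(R)$. Then $K_k(R_k)\to\infty$ whenever $R_k\to R$.*

The threshold balances two factors. Escaping to high wealth has probability about $e^{-W/\zeta}$, and the tail then multiplies the capital of these households by about $\bar b^{\,1-\alpha}$.

**Theorem 3 (Limits of regularized equilibria).**

1. *Let $R_k\to R$ be regularized equilibria. Then $\gamma R<1$, $\mu_k\Rightarrow\mu_R^0$ and $\lambda\le\lambda_c(R)$. If $R$ is not competitive, then $R\ge R_c$ and $\lambda=\lambda_c(R)$, and for every large fixed $N$,*
$$\mu_k(X>N)\to0,\qquad \mathbb E_{\mu_k}[a;X>N]\to K^f(R)-K_0(R)>0.$$
2. *A competitive equilibrium $R_0$ is not a limit point of regularized equilibria if $\lambda>\lambda_c(R_0)$. It is a limit of regularized equilibria if $R_0<R_c$ or $\lambda<\lambda_c(R_0)$, provided $K_0-K^f$ takes both signs in every neighborhood of $R_0$.*
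3. *Suppose that $\gamma R_c<1$ and $K_0<K^f$ on $[1,R_c]$. Then regularized equilibria exist for all large $k$. If $\lambda=\infty$, every sequence of them converges to $R_c$. If $\bar b_k=\infty$, their Pareto exponents converge to $1$.*

Thus the uncapped economy approaches Zipf's law without any tuning of parameters. For finite $\lambda$, every noncompetitive limit solves $W(R)=\lambda(1-\alpha(R))$. Above the ceiling, recovering $R_0$ requires asymptotically that $\zeta\le\lambda_c(R_0)/\log\bar b$. This requirement tightens as the competitive rate nears the rate of time preference.

**Proposition 4 (Size of the barrier).** *We have $W>0$ on $[1,1/\gamma)$ and $W<\infty$ on $(1,1/\gamma)$. As $R\uparrow1/\gamma$, we have $W(R)\lesssim1-\gamma R$.*

**Examples.** If $K_0(1)<K^f(1)$, the hypothesis of Theorem 3(3) holds under both rules for all large $d$, by continuity. Under the soft Bellman rule it can hold with a single asset. Indeed $\gamma R_c=\gamma(2-\gamma)<1$, and $K_0$ vanishes on $[1,R_c]$ once income risk is small enough (Lemma C.1). For $\gamma=0.96$, the rate of time preference is $4.17\%$. The soft Bellman ceiling is then $4\%$ with one asset and $2\%$ with two.

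**Remark (Unequal returns).** The ceiling does not rely on identical assets. Consider quantal response with $\bar b=\infty$ and returns $R_1,\dots,R_d\ge1$. We have $Q\le0$, and $Q\to0$ as $x\to\infty$ at fixed interior portfolio shares. So the shares become uniform on the simplex, and $\mathbb E x'/x\to\sum_jR_j/(d+1)$. Suppose this limit exceeds one. For large $x_0$, the expected increment of $(x-x_0)_+$ is then nonnegative everywhere and positive above $x_0$. A stationary law has unbounded support, so it cannot have a finite mean. Hence market clearing forces $\sum_j(R_j-1)\le1$.

The failure arises because the stakes shrink like $x^{1-\sigma}$ while the temperature stays fixed. Matching the two repairs it.

**Proposition 5 (A consistent regularizer).** *Let $\bar b=\infty$, and use quantal response with temperature $\zeta x^{1-\sigma}$ at cash $x$. As $\zeta\to0$, every limit point of regularized equilibria is competitive.*

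## 4 Related Work

Xu et al. (2023) work at a fixed temperature on a fixed compact state space, with bounded rewards and price-independent budget sets. We use the standard Aiyagari budget and power utility, and our results do not conflict with theirs. Cui and Koeppl (2021) show that Boltzmann and relative-entropy equilibria of finite mean-field games are approximately Nash at low temperature. Vanishing entropy also yields unregularized equilibria in mean-field games of stopping (Dianetti et al., 2025), of switching (Liang et al., 2026), and with time inconsistency (Bayraktar et al., 2026). We know of no earlier result showing that this limit fails in an Aiyagari economy, or identifying what replaces it.

Stachurski and Toda (2019) prove that wealth in the canonical model cannot have a heavier tail than income. Our Lemma C.1 is a power-utility form of their contraction bound, together with the martingale argument of Chamberlain and Wilson (2000). Pareto tails do arise from random returns or discount factors (Benhabib et al., 2015; Ma et al., 2020), through the mechanism of Kesten (1973) and Goldie (1991). Gabaix (1999) explains Zipf's law by random growth with a constrained mean. In our setting the regularizer generates the random growth, and its effect survives at zero temperature.

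Uniform choice from a budget set goes back to G. Becker (1962), and the sensitivity of logit choice to duplicated options to Debreu (1960). That the most patient agents set the interest rate is classical (R. Becker, 1980), whereas our households are identical ex ante. The soft Bellman bonus resembles the taste for wealth in Carroll (2000). Wealth condensation appears in the statistical models of Bouchaud and Mézard (2000) and Biswas (2026). Finally, $W$ is a quasi-potential in the sense of Freidlin and Wentzell (1984), with regret as the cost of a mistake, as in Alós-Ferrer and Netzer (2010).

## 5 Conclusion

Entropy regularization on a wealth-dependent budget set can move equilibrium prices by an amount that does not vanish with the temperature. We have identified the resulting ceiling, the threshold at which it takes effect, and a regularizer that avoids it. Our results concern stationary laws, and do not say how long the concentration of wealth takes to form. We have not treated $\sigma\le1$, which includes the logarithmic utility in the experiments of Xu et al. (2023), or recovery exactly at $\lambda=\lambda_c(R_0)$.

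## Appendix A. Clarification of Notation

Let $y_-$ and $y_+$ be the smallest and largest values of $\omega(R)n$, and put $\Lambda=R_{\max}+y_+/(1\wedge y_-)$. Define
$$\rho=(\gamma R)^{1/\sigma},\qquad \ell=\max\{1,\zeta^{-1/(\sigma-1)}\},\qquad \tau=\tau(x)=\frac{x^{1-\sigma}}{\zeta}\le\Big(\frac{\ell}{x}\Big)^{\sigma-1}.$$
Here $\tau$ compares the stakes with the temperature, and $\ell$ is the wealth at which they balance. We always assume $\bar b\ge\ell$. In Theorems 2 and 3, $\bar b_k/\ell_k\to\infty$.

States satisfy $y_-\le x\le\Lambda\bar b$. The regularized saving share is $S=a/x$, with conditional density $f(s)$, and the optimal share is $s^\star=a^\star/x$. A share $s$ leads to cash $x'$ with $sx\le x'\le\Lambda x$. Expectations of $S$ and of primed variables are conditional on the current state. Inside an integral over $s$, they are over $n'$ only.

Constants may depend on the primitives and on quantities fixed in a statement. Unless we say otherwise, they do not depend on $\zeta$, $\bar b$, $R$ or the state.

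The *drift* of a function $g$ is $\mathbb E g(x')-g(x)$. If $g$ is bounded, its drift has mean zero under a stationary law. We write $[x]_l^r=\min\{\max\{x,l\},r\}$.

Let $S^\circ$ have density $\kappa s^{\kappa-1}$ on $(0,1)$. For $p>-\kappa$ with $p\neq0$, put
$$D_R(p)=\mathbb E\,\frac{(RS^\circ)^p-1}{p}=\frac1p\Big(\frac{\kappa R^p}{\kappa+p}-1\Big).$$
This is strictly increasing in $p$, and has the sign of $p-\alpha(R)$.

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 1

*Proof.* Constants in this proof may depend on $\zeta$ and $R$. By Lemma B.2, $K$ is finite and continuous for $R<R_c$.

Let $1<R<e^{1/\kappa}$ and $\alpha=\alpha(R)>0$. By Lemma B.2, $\mu$ exists and has all moments of order less than $\alpha$. By (3), we can couple $S$ with a copy of $S^\circ$ that is independent of the state, so that $\mathbb P(S\ne S^\circ\mid x,n)\lesssim x^{-\eta}$. With $\eta'=\min\{\eta,\alpha,1\}$, this gives
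$$\mathbb E\big|x'^\alpha-(RS^\circ x)^\alpha\big|\lesssim x^{\alpha-\eta'}.\tag{1}$$
The right side is $\mu$-integrable. By Lemma C.2, $x^\alpha\mu(X>x)$ has a finite limit.

To see that the limit is positive, take $p\in(\alpha-\eta',\alpha)$ and $\varphi(x)=x^\alpha-x^p$. We have $\mathbb E(RS^\circ)^\alpha=1>\mathbb E(RS^\circ)^p$. By (1) and (3), the drift of $\varphi$ is therefore $\gtrsim x^p$ above some $x_0\ge1$. Also $\varphi$ is increasing on $[1,\infty)$ and nonpositive on $(0,1]$.

For $y>x_0$, the drift of $\varphi([x]_{x_0}^{\Lambda y})$ is thus nonnegative for $x\le x_0$, is $\gtrsim x^p$ on $(x_0,y]$, and is at least $-(\Lambda y)^\alpha$ above $y$. Hence
$$y^\alpha\mu(X>y)\gtrsim\mathbb E[X^p;x_0<X\le y].$$
The support of $\mu$ is unbounded, because any finite run of shares close to one has positive probability. So the right side is bounded away from zero for large $y$.

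In particular $K(R_c)=\infty$. For $R>R_c$, Lemma B.4(b) with $p=1$ shows likewise that any stationary law has $\liminf_y y\mu(X>y)>0$, so $K(R)=\infty$.

Finally, suppose that $R_k\to R\ge R_c$ with $K(R_k)$ bounded. The stationary laws are then tight, and a limit point is a stationary law at $R$ with finite mean. This is impossible, so $K$ is continuous. ∎

**Lemma B.1 (Regularized policies).** *The soft Bellman value is well defined. Under either rule, the transition kernel is weakly continuous in $(R,x)$. There are $C,\eta>0$ such that, for feasible $s\in(0,1)$,*
$$s^C(1+\tau)^{-C}\lesssim f(s)\,e^{\Delta(x,n,sx)/\zeta}\lesssim(1+\tau)^C s^{d-1}(s+1/x)^{\kappa-d},\tag{2}$$
*and, for $\ell\le x\le\bar b$,*
$$\int_0^1|f(s)-\kappa s^{\kappa-1}|\,ds\lesssim\chi(x):=(\ell/x)^\eta+(x/\bar b)^\eta.\tag{3}$$
*For each $p>-\kappa$, we have $\mathbb E(x'/x)^p\lesssim1$ on $\{x\ge\ell\}$.*

*Proof.* **Step 1: a common form.** Lebesgue measure on portfolios induces the measure $a^{d-1}da/(d-1)!$ on total savings. Define
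$$q(s)=\kappa s^{\kappa-1}e^{\xi(s)},\qquad \xi(s)=-\frac{\Delta(x,n,sx)}\zeta+(\kappa-d)\,\mathbb E\log\frac{x'}{Rsx}.$$
Then
$$\kappa s^{\kappa-1}\le q(s)e^{\Delta/\zeta}\lesssim s^{d-1}(s+1/x)^{\kappa-d}\lesssim1.\tag{4}$$

For quantal response, write $V=V_0+\zeta H$. Then $H\le0$ and $H=\max_a\{-\Delta/\zeta+\gamma\mathbb EH'\}$, where $H'=H(x',n')$.

For the soft rule, write $V=V_0+\zeta(\kappa\log x+v_R+H)$, where $(1-\gamma)v_R=\log\frac{R^{\kappa-d}}{\kappa(d-1)!}$. Since $\gamma\kappa=\kappa-d$, the soft Bellman equation becomes
$$H=\mathcal TH:=\log\int_0^{1\wedge(\bar b/x)}q(s)\,e^{\gamma\mathbb EH'}\,ds.$$
In both cases $f\propto q\,e^{\gamma\mathbb EH'}$ on the feasible shares.

**Step 2: a good interval.** At every state there is an interval $I$ of feasible shares such that
$$\int_I\kappa s^{\kappa-1}ds\gtrsim(1+\tau)^{-\kappa},\qquad\text{and}\qquad \Delta/\zeta\lesssim1\wedge\tau,\quad x'\gtrsim x\quad\text{on }I.$$
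For $x\le\bar b$, take $I=s^\star+[h,2h]$ with $h=m_0/(4+4\tau)$ and $m_0=1-\gamma^{1/\sigma}$. By Lemma C.1(a), $x'\gtrsim x$ on $I$, and consumption is at least $m_0x/2$. As $V_0$ is increasing, $\Delta\le2hx\,(m_0x/2)^{-\sigma}\lesssim\zeta\tau/(1+\tau)$. For $x>\bar b$, take $I=[1/(4\Lambda),1/(2\Lambda)]$, and use Lemma C.1(b) and $\tau\le1$.

**Step 3: rough bounds.** For quantal response, choose $a^\star$ when $x\le\bar b$ and a share in $I$ otherwise. This gives $|H|\lesssim(\ell/\bar b)^{\sigma-1}$.

For the soft rule, (4) and Step 2 show that $\mathcal T0\le C$, and that $\mathcal T0$ is bounded below for fixed $\zeta$. So $\mathcal T$ is a monotone $\gamma$-contraction on bounded functions, and it preserves continuity in $(R,x)$. Integrating over $I$ shows that $H_-=-C_1-\frac{\kappa}{1-\gamma}\log(1+\tau)$ satisfies $\mathcal TH_-\ge H_-$ for large $C_1$.

Under both rules, $H$ is therefore continuous and
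$$-C-C\log(1+\tau)\le H\le C.\tag{5}$$
The normalizing constant of $f$ lies between $C^{-1}(1+\tau)^{-C}$ and $C$, again by integrating over $I$. Since $\tau(x')\le s^{1-\sigma}\tau(x)$, we obtain (2). Weak continuity follows by dominated convergence.

The ratio $x'/x$ is comparable to $s+1/x$. So for $x\ge\ell$, (2) gives $(x'/x)^pf(s)\lesssim1+s^{\kappa+p-1}$, which proves the moment bound.

**Step 4: $|H|\lesssim\chi$ for small $\eta$.** For quantal response, this follows from Step 3 and $\chi\ge(\ell/\bar b)^{\eta/2}$.

Let $\ell\le x\le\bar b$ and $t=(\ell/x)^{1/2}$. On $[t,1-t]$, Lemma C.1(b) gives $|\xi|\lesssim t^{\sigma-1}+t$. Since $q$ is bounded, for $\eta\le\frac12\min\{1,\sigma-1\}$ we get, under both rules,
$$\int_0^1|q-\kappa s^{\kappa-1}|\,ds\lesssim(\ell/x)^\eta.\tag{6}$$

Now take the soft rule. Since $\int q\gtrsim1$, (6) gives $|\mathcal T0|\lesssim\chi$. For $\theta\in[0,1]$, let $f_\theta\propto q\,e^{\gamma\theta\mathbb EH'}$. These densities are uniformly bounded, by (5) and Step 2. Since $\chi(x')\le(\Lambda/s)^\eta\chi(x)$, we may fix $\eta$ so small that $\int f_\theta\,\mathbb E\chi(x')\,ds\le\gamma^{-1/2}\chi(x)$. Differentiating $\mathcal T(\theta H)$ in $\theta$ yields
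$$|H|\le C\chi+\gamma\sup_\theta\int f_\theta\,\mathbb E|H'|\,ds\qquad\text{on }[\ell,\bar b].$$
Choose $C_2\ge C/(1-\sqrt\gamma)$ so that $|H|\le C_2\chi$ outside $[\ell,\bar b]$, which (5) permits. The finite number $B=\sup(|H|-C_2\chi)_+$ then satisfies $B\le\gamma B$. So $B=0$.

Finally, under both rules,
$$\int q\,|e^{\gamma\mathbb EH'}-1|\,ds\lesssim\int\mathbb E\chi(x')\,ds\lesssim\chi(x).$$
Combining this with (6) and normalizing gives (3). ∎

From (2) and Lemma C.1(b), we have for every $t>0$
$$\mathbb E|S-s^\star|\le t+C(1+\tau)^Ce^{-\sigma\tau t^2/2}.\tag{7}$$

**Lemma B.2 (Stationary laws).** *There is at most one stationary law. If $\bar b<\infty$, it exists and $K$ is continuous. If $\bar b=\infty$ and $0<p<\alpha(R)$, it exists and has a finite $p$-th moment, and $K$ is continuous where $\alpha>1$.*

*Proof.* From every state, each next endowment has positive probability, and savings have positive density on $(0,y_-\wedge1)$. So no two stationary laws are mutually singular. If there were two distinct ones, the positive and negative parts of their difference would give such a pair.

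For $\bar b<\infty$, existence and continuity follow from compactness, weak continuity of the kernel, and uniqueness. For $\bar b=\infty$ and fixed $\zeta$, (3) and $D_R(p)<0$ give $\mathbb Ex'^p\le\theta x^p+C$ with $\theta<1$, locally uniformly in $R$. This drift inequality gives existence and $\mathbb EX^p\le C/(1-\theta)$. Taking $p>1$ gives uniform integrability, and hence continuity of $K$. ∎

**Lemma B.3 (Balance across a level).** *Fix $\varepsilon>0$ and $A>1$. If $\max\{\varepsilon\ell,2y_+\}\le y\le\bar b$, then*
$$\mu(y<X\le Ay)\lesssim\mu(y/\Lambda<X\le y).$$

*Proof.* Let $x\in(y,Ay]$. By (2) and Lemma C.1(b), savings fall in $[y/(4R_{\max}),y/(2R_{\max})]$ with probability $\gtrsim1$, and then $x'\le y$. Under stationarity, upward and downward crossings of $y$ are equally likely. An upward crossing must start in $(y/\Lambda,y]$. ∎

**Lemma B.4 (Tail bounds).** *Fix $R^\circ\in\mathcal Z$ and $p>-\kappa$ with $p\notin\{0,\alpha(R^\circ)\}$. There is $A>1$ such that, for $R$ near $R^\circ$ and $\bar b\ge\Lambda A^2\ell$, any stationary law satisfies the following.*

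(a) *If $p<\alpha(R^\circ)$, then $\mathbb E[X^p;X>A\ell]\lesssim\ell^p\mu(\ell\le X\le A\ell)$.*

(b) *If $p>\alpha(R^\circ)$, then $\mathbb E[X^p;A\ell<X\le y]\lesssim y^p\mu(X>y)$ for all finite $y\in[A\ell,\bar b/A]$.*

*Proof.* Let $\psi(x)=x^p/p$, which is increasing, and let $D=D_{R^\circ}(p)$. The moment bound of Lemma B.1 makes $(x'/x)^p$ uniformly integrable. By (3), we can therefore choose $A\ge\max\{\Lambda,2y_+\}$ with the following property. For $A\ell<x\le\bar b/A$ and $R$ near $R^\circ$, both
$$\mathbb E\psi(x')-\psi(x)\qquad\text{and}\qquad\mathbb E\psi(\max\{x',\Lambda\ell\})-\psi(x)$$
are within $|D|x^p/2$ of $Dx^p$.

(a) Take a finite $y\in[\Lambda A\ell,\bar b/A]$. The drift of $\psi([x]_{\Lambda\ell}^y)$ is zero below $\ell$, and is $\lesssim\ell^p$ on $[\ell,A\ell]$. It is at most $-|D|x^p/2$ on $(A\ell,y]$, and nonpositive above $y$. Hence
$$\mathbb E[X^p;A\ell<X\le y]\lesssim\ell^p\mu(\ell\le X\le A\ell).$$
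If $\bar b=\infty$, let $y\to\infty$. Otherwise take $y=\bar b/A$, and bound the remaining range $(y,\Lambda Ay]$ by Lemma B.3.

(b) The drift of $\psi([x]_{A\ell}^{\Lambda y})$ is nonnegative up to $A\ell$, and at least $Dx^p/2$ on $(A\ell,y]$. Above $y$ it is at least $-Cy^p$. This last bound is immediate for $p>0$, and follows from $\mathbb Ex'^p\lesssim x^p\le y^p$ for $p<0$. Integrating against $\mu$ proves the claim. ∎

### B.2 Proof of Theorem 2

*Proof.* Stationarity gives $\mathbb EX=RK+\omega\mathbb En$, so it suffices to study $\mathbb EX$. For small $\zeta$, the scale $\ell$ is a power of $1/\zeta$.

(1) If $R<R_c$, take $p=1$ and any $w\in(0,W(R))$. Otherwise $\lambda<\infty$, and we take a nonzero $p\in(-\kappa,\alpha(R))$ and a number $w$ with $\lambda(1-p)<w<W(R)$. By Lemmas B.4(a) and B.6, there are $N$ and $A$ such that, uniformly on a compact neighborhood $U$ of $R$,
$$\mathbb E_{\mu_k}[X;X\ge N]\lesssim\big(A\ell_k+\bar b_k^{\,1-p}\ell_k^{\,p}\big)e^{-w/\zeta_k}\to0.$$
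Here $\bar b_k^{\,0}=1$, and the laws exist by Lemma B.2. So $X$ is uniformly integrable. Lemma B.5 gives $K_k(R_k)\to K_0(R')$ whenever $R_k\to R'$ in $U$. Since $K_0$ is continuous, the convergence is uniform on $U$.

(2) Suppose that $K_k(R_k)$ is bounded along a subsequence. Lemma B.5 gives $\gamma R<1$ and $\mu_k\Rightarrow\mu_R^0$, so we are in the case $\lambda>\lambda_c(R)$. Choose a nonzero $p\in(\alpha(R),1)$, a number $w>W(R)$ and a finite $\lambda'<\lambda$ with $\lambda'(1-p)>w$. Put $y=e^{\lambda'/\zeta_k}$, which eventually lies in $[\Lambda A\ell_k,\bar b_k/A]$. By Lemmas B.4(b) and B.7,
$$\mathbb E_{\mu_k}X\ge y\,\mu_k(X>y)\gtrsim y^{1-p}\ell_k^{\,p}\,e^{-w/\zeta_k}\to\infty.$$
This is a contradiction. ∎

**Lemma B.5 (Weak limits).** *Let $\zeta_k\to0$ and $R_k\to R$. If the stationary laws $\mu_k$ have bounded means, then $\gamma R<1$ and $\mu_k\Rightarrow\mu_R^0$.*

*Proof.* By (7) and the continuity of $a^\star$, the kernels converge weakly to the optimally controlled kernel, uniformly on bounded sets. The laws are tight, so every limit point is stationary for that kernel. Apply Lemma C.1(c). ∎

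**Lemma B.6 (Escape, upper bound).** *Let $\gamma R^\circ<1$ and $0<w<W(R^\circ)$. There are $N$ and a neighborhood $U$ of $R^\circ$ such that, for every $A>1$ and all small $\zeta$,*
$$\mu(N\le X\le A\ell)\le e^{-w/\zeta}$$
*uniformly in $R\in U$ and $\bar b\ge\ell$.*

*Proof.* Fix $w<w_1<w_2<W(R^\circ)$ and $\theta\in(\rho(R^\circ),1)$. We shrink $U$ finitely many times below, and always have $\rho<\theta$ on $U$.

**Step 1: reduction to a bounded range.** By (7) and $Ra^\star\le\rho x$, there are $N_0$ and $\varepsilon\in(0,1)$ such that $\mathbb Ex'\le\theta x$ on $[N_0,\varepsilon\ell]$. Choose $N\ge\max\{N_0,\,2+y_+/(1-\theta)\}$ with $W_{N-1}(R^\circ)\ge w_2$. Put $N'=2\Lambda N/(1-\theta)$.

The drift of $[x]_{\Lambda N}^{\varepsilon\ell}$ is zero below $N$, and at most $\Lambda N'$ on $[N,N']$. On $(N',\varepsilon\ell]$ it is at most $\Lambda N-(1-\theta)x\le-\Lambda N$, and above $\varepsilon\ell$ it is nonpositive. Together with Lemma B.3 at $y=\varepsilon\ell$, this gives
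$$\mu(N\le X\le A\ell)\lesssim\mu(N\le X\le N').\tag{8}$$

**Step 2: two facts about paths.** The set of $(R,x,n,a)$ with $x\le N$ and $\Delta\le w_2$ is compact, and consumption is bounded below on it. So $\Delta$ is uniformly continuous near this set. Choose $\delta\in(0,1)$ such that, on this set, changing $x$ by at most $\delta$ keeps $a<x$ and changes $\Delta$ by less than $(w_2-w_1)/2$.

Let $\mathcal K$ be the support of $\mu^0_{R^\circ}$. It contains a state for every endowment, and it is closed under optimal moves at $R^\circ$. Let $\mathcal A$ be the set of states within $\delta$ of a state of $\mathcal K$ with the same endowment. Then $x<N$ on $\mathcal A$.

*(F1) There are $L\in\mathbb N$ and $\epsilon_0>0$ such that any path at $R\in U$ with $x_0\le N'$, whose first $L$ regrets are each at most $\epsilon_0$, is in $\mathcal A$ at time $L$.*

Indeed, Lemma C.1(b) gives $|a_t-a^\star(x_t,n_t)|\lesssim\sqrt{\epsilon_0}$ while $x_t\le N'$. For small $\epsilon_0$, the path therefore stays below $N'$. Compare it with an optimal path $x_t^\circ$ at $R^\circ$ that starts in $\mathcal K$ and has the same endowments. Then
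$$|x_{t+1}-x^\circ_{t+1}|\le\theta|x_t-x_t^\circ|+o(1),$$
where $o(1)\to0$ as $\epsilon_0\to0$ and $U$ shrinks. Choosing $L$ with $\theta^LN'<\delta/2$ proves (F1).

Put $T=L\lceil w_1/\epsilon_0\rceil$.

*(F2) Any path at $R\in U$ that starts in $\mathcal A$ and first reaches $\{x\ge N\}$ within $T$ steps has regret at least $w_1$ by that time.*

If not, replay its savings and endowments at $R^\circ$, starting from the nearby state of $\mathcal K$. Moving the initial state costs less than $(w_2-w_1)/2$. Each later cash level changes by at most $N|R-R^\circ|+n_t|\omega(R)-\omega(R^\circ)|$. For small $U$, the replayed path is feasible and reaches $N-1$ with regret below $w_2$. This contradicts the choice of $N$.

**Step 3: probabilities.** By (2), $\mathbb Ee^{\Delta/\zeta}\le\zeta^{-C}$ at every state when $\zeta$ is small. Let $q_\zeta$ be the supremum, over starting states in $\mathcal A$, of the probability of reaching $\{x\ge N\}$ before returning to $\mathcal A$.

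On that event, the first $T$ regrets sum to at least $w_1$. If the passage takes at most $T$ steps, this is (F2). Otherwise, by (F1), each of the $T/L$ blocks of length $L$ contains a regret above $\epsilon_0$. Markov's inequality gives
$$q_\zeta\le\zeta^{-CT}e^{-w_1/\zeta}.$$
It also shows, with (F1), that from $x\le N'$ the chain is in $\mathcal A$ after $L$ steps with probability at least $1/2$.

In the stationary chain, call a multiple $t$ of $L$ *marked* if $X_t\in[N,N']$ and the state at time $t+L$ is in $\mathcal A$. Between two consecutive marked times, the last visit to $\mathcal A$ starts a passage of the kind just bounded. Counting over $J$ blocks gives
$$\tfrac J2\,\mu(N\le X\le N')\le1+JLq_\zeta.$$
Letting $J\to\infty$ and using (8) proves the lemma, since $w_1>w$. ∎

**Lemma B.7 (Escape, lower bound).** *Let $\zeta_k\to0$, $\bar b_k/\ell_k\to\infty$, $R_k\to R\in(1,1/\gamma)$ and $\mu_k\Rightarrow\mu_R^0$. For all $w>W(R)$ and $A>1$, we eventually have*
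$$\mu_k(A\ell_k<X\le\Lambda A\ell_k)\ge e^{-w/\zeta_k}.$$

*Proof.* Put $\epsilon=(w-W(R))/4$, and fix $1/R<s_1<s_2<1$. For $x\le A\ell_k$, (2) and Lemma C.1(b) give
$$\mathbb P(s_1\le S\le s_2)\ge e^{-C(1+\tau(x))}.$$
Each such choice multiplies cash by at least $R_ks_1$, which is eventually bounded away from one. So the values of $\tau$ along a run of these choices decay geometrically. From any $x\in[N,A\ell_k]$, the chain thus enters $(A\ell_k,\Lambda A\ell_k]$ within $O(\log\ell_k)$ steps with probability at least
$$\exp\big(-O(\log\ell_k)-CN^{1-\sigma}/\zeta_k\big).$$
Here $C$ does not depend on $N$. Fix $N\ge1$ with $CN^{1-\sigma}<\epsilon$.

Take a finite path at $R$ from the support of $\mu_R^0$ to $\{x\ge N+1\}$, with regret below $W(R)+\epsilon$. Consider the event that the stationary chain starts within $\delta$ of this path, has the same endowments, and saves an amount in $[a_t+\delta,a_t+2\delta]$ at each step. By weak convergence, the starting condition has probability bounded below. For small fixed $\delta$ and large $k$, (2) and the continuity of $\Delta$ show that the event has probability at least $\zeta_k^Ce^{-(W(R)+2\epsilon)/\zeta_k}$. On this event the final cash lies in $[N,A\ell_k]$.

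So the chain visits $(A\ell_k,\Lambda A\ell_k]$ within $O(\log\ell_k)$ steps with probability at least $\zeta_k^Ce^{-(W(R)+3\epsilon)/\zeta_k}$. Stationarity and a union bound over these steps finish the proof. ∎

### B.3 Proof of Theorem 3

*Proof.* (1) The supplies $K_k(R_k)=K^f(R_k)$ are bounded. Lemma B.5 gives $\gamma R<1$ and $\mu_k\Rightarrow\mu^0_R$. Theorem 2(2) gives $\lambda\le\lambda_c(R)$.

Let $N$ exceed all cash levels in the support of $\mu_R^0$. Weak convergence and (7) give $\mu_k(X>N)\to0$ and $\mathbb E_{\mu_k}[a;X\le N]\to K_0(R)$. Hence
$$\mathbb E_{\mu_k}[a;X>N]\to K^f(R)-K_0(R)\ge0.$$
If $R<R_c$ or $\lambda<\lambda_c(R)$, Theorem 2(1) makes this limit zero, so $R$ is competitive.

(2) The first claim is part (1), applied along a subsequence. For the second, Theorem 2(1) shows that $K_k-K^f$ eventually takes both signs in any given neighborhood of $R_0$. It is continuous by Lemma B.2, so it has a zero there.

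(3) By Theorem 2, eventually $K_k(1)<K^f(1)$ and $K_k(R_{\max})>K^f(R_{\max})$. The map $K_k$ is continuous into $[0,\infty]$, by Theorem 1 and Lemma B.2. So an equilibrium exists.

If $\lambda=\infty$, part (1) shows that every limit point $R$ has $\lambda_c(R)=\infty$. By Proposition 4, $R\le R_c$. Such an $R$ is not competitive by hypothesis, so $R=R_c$. If $\bar b_k=\infty$, the Pareto exponents are $\alpha(R_k)\to\alpha(R_c)=1$ by Theorem 1. ∎

### B.4 Proof of Proposition 4

*Proof.* This proof uses only Lemma C.1. Let $N_1=2y_+/(1-\rho)$. If $x_t\le N_1$ and the regret at time $t$ is small enough, then $x_{t+1}\le\rho x_t+2y_+\le N_1$. So $W>0$. If $R>1$, saving a fixed share $s\in(1/R,1)$ gives geometric growth and summable regret. So $W<\infty$.

Now let $\varepsilon=1-\rho\le1-\gamma R$ be small. Put $h=\omega n_{\max}/(R-1)$ and $v=x+h$. By (9), there is an endowment sequence along which optimal consumption satisfies $c_t\ge\rho^tc_0$. The budget gives $\sum_tR^{-t}c_t\le v$, so $c^\star\le(1-\rho/R)v$.

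Consider the path on which every future endowment is $n_{\max}$ and savings are $a^\star+\beta$, with $\beta=2\varepsilon v/R$. It is feasible because $\beta\lesssim\varepsilon c^\star$, and it satisfies
$$v'=R(v-c^\star+\beta)\ge(1+\varepsilon)v.$$
Write $x'=Ra^\star+\omega n'$. By concavity and the envelope formula, each regret is at most
$$\beta\Big[(c^\star-\beta)^{-\sigma}-\gamma R\,\mathbb E\,c^\star(x'+R\beta,n')^{-\sigma}\Big].$$
Since $c^\star$ is $1$-Lipschitz and $x'\gtrsim x$, we have $c^\star(x'+R\beta,n')\le(1+C\varepsilon)c^\star(x',n')$.

If $a^\star>0$, equality in (9) bounds the regret by $C\varepsilon^2v^{1-\sigma}$. These terms sum to $O(\varepsilon)$. If $a^\star=0$, the regret is $O(\varepsilon)$, and $x=c^\star$ forces $v\le Rh/\rho$. Since $v\ge Rh$ after the first step, this case occurs at most three times. Hence $W\lesssim\varepsilon$. ∎

### B.5 Proof of Proposition 5

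*Proof.* Now $f(s)\propto s^{d-1}\exp(-\Delta/(\zeta x^{1-\sigma}))$. The good interval of Lemma B.1, taken with $\tau=1/\zeta$, shows that the normalizing constant is $\gtrsim\zeta^d$. By Lemma C.1(b),
$$f(s)\lesssim\zeta^{-d}e^{-\sigma(s-s^\star)^2/(2\zeta)}.$$
So $\mathbb E(S-s^\star)^2\to0$ uniformly over all states.

Let $R_k\to R$ be equilibria. The proof of Lemma B.5 gives $\gamma R<1$ and $\mu_k\Rightarrow\mu_R^0$. For large $k$, we then have $\mathbb Ex'^2\le\theta x^2+C$ at every state, with $\theta<1$. The stationary second moments are therefore bounded, so the means converge and $K_0(R)=K^f(R)$. ∎

## Appendix C. Supporting Lemmata

**Lemma C.1 (The optimal household).** *Let $c^\star=x-a^\star$ and $m=1-\rho/R$, so that $m\ge m_0=1-\gamma^{1/\sigma}$.*

(a) *The functions $V_0$ and $a^\star$ are continuous in $(R,x)$, and $V_0$ is increasing and concave in $x$. The rule $a^\star$ is nondecreasing and $(\rho/R)$-Lipschitz, and $c^\star\ge mx$. With $x'=Ra^\star+\omega n'$,*
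$$\rho\,c^\star(x,n)\le\big(\mathbb E\,c^\star(x',n')^{-\sigma}\big)^{-1/\sigma},\quad\text{with equality if }a^\star>0.\tag{9}$$
*Any saving $a\ge a^\star$ leads to $x'\gtrsim x$.*

(b) *For $s\in(0,1)$,*
$$\tfrac\sigma2(s-s^\star)^2\le x^{\sigma-1}\Delta(x,n,sx)\lesssim s^{1-\sigma}+(1-s)^{1-\sigma}.$$

(c) *If $\gamma R\ge1$, there is no stationary law. If $\gamma R<1$, there is exactly one, and it is supported in $\{x\le y_+/(1-\rho)\}$. The function $K_0$ is continuous, and it vanishes when $\rho\le n_{\min}/n_{\max}$.*

*Proof.* (a) On $x\ge y_-$, the Bellman operator is a contraction on bounded continuous functions that preserves monotonicity and concavity. Strict concavity of $u$ makes the maximizer unique, continuous and nondecreasing. The envelope formula $\partial_xV_0=(c^\star)^{-\sigma}$ turns the first-order condition into (9). The same facts hold for the finite-horizon problems, whose policies converge to $a^\star$.

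We show by induction on the horizon that consumption has slope at least $m$ and is at least $mx$. This holds for the last period, where $c=x$. The power mean in (9) is concave and homogeneous. So it rises by at least $t$ when all its arguments rise by at least $t$. If savings rise from $a$ to $\tilde a>a$, consumption therefore rises by at least
$$\frac{mR}{\rho}(\tilde a-a)=\frac{m}{1-m}(\tilde a-a).$$
This is the slope bound. Likewise, $a>0$ implies $c\ge ma/(1-m)$, that is, $c\ge mx$.

Finally, (9) gives $c^\star\le(Ra^\star+y_+)/\rho$. Hence $x\lesssim Ra^\star+y_-$.

(b) The function $Q_0(x,n,\cdot)$ is strongly concave with modulus $\sigma x^{-\sigma-1}$, which gives the lower bound. Saving a fixed share $s_0$ with $\gamma s_0^{1-\sigma}<1$ shows that $-Cx^{1-\sigma}\le V_0\le0$, which gives the upper bound.

(c) Let $\rho<1$. The set $\{x\le y_+/(1-\rho)\}$ is compact and invariant, so it carries a stationary law. Two copies of the chain can be coupled so that their endowments eventually agree, after which their cash difference contracts by $\rho$. This gives uniqueness, and continuity of $K_0$ follows.

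By (9), $a^\star>0$ implies $c^\star\ge\rho^{-1}\inf c^\star$, where the infimum is over $x\ge\omega n_{\min}$. So this infimum is at least $\omega n_{\min}$, and $a^\star>0$ requires $x>\omega n_{\min}/\rho$. If $\rho\le n_{\min}/n_{\max}$, a household without assets therefore never saves.

Now let $\gamma R\ge1$, and suppose that a stationary law exists. The bounded stationary sequence $M_t=c_t^{-\sigma}$ satisfies $M_t\ge\gamma R\,\mathbb E_tM_{t+1}$. So $\gamma R=1$ and $M_t$ is a martingale. Its second moment is constant, so it is constant in time. Since $R^{-t}x_t\to0$ in probability, the budget gives
$$\omega\sum_{t\ge1}R^{-t}n_t=\frac{Rc_0}{R-1}-x_0.$$
The left side is not determined by the initial state, because long runs of $n_{\min}$ and of $n_{\max}$ both have positive probability. This is a contradiction. ∎

**Lemma C.2 (Implicit renewal theorem).** *Let $M>0$ satisfy $\mathbb EM^\alpha=1$ and $\mathbb EM^\alpha\log_+M<\infty$ for some $\alpha>0$, with $\log M$ nonarithmetic. Let $X\ge0$ be independent of $M$. Suppose that $X'$ has the law of $X$ and $\mathbb E|X'^\alpha-(MX)^\alpha|<\infty$. Then $t^\alpha\mathbb P(X>t)$ has a finite limit as $t\to\infty$.*

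*Proof.* Goldie (1991, Theorem 2.3) gives this conclusion whenever
$$\int_0^\infty|\mathbb P(X>t)-\mathbb P(MX>t)|\,t^{\alpha-1}dt<\infty.$$
The integral is at most $\alpha^{-1}\mathbb E|X'^\alpha-(MX)^\alpha|$. ∎
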